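\documentclass[conference,letterpaper]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{example}{Example}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ave}{\mathrm{ave}}
\newcommand{\opt}{\mathrm{opt}}

\begin{document}
\title{Coin Weighing with a Spring Scale and Total Weight Two: The Optimal Average to Second Order}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We are given $n$ coins with unknown weights in $\{0,1,2\}$ that add up to $2$, and must find all the weights by adaptive weighings on a spring scale. Karimi, Kazemi, Heidarzadeh, and Sprintson gave a strategy that uses about $1.365\log_2 n$ weighings on average. The optimal worst-case number is now known to be asymptotic to $1.26624\log_2 n$. We prove that the optimal average number is
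\[
(\log_2 n)/R+\Theta(\log\log n),\qquad 1/R\approx 1.26401,
\]
where $R$ is the symmetric feedback capacity of the binary adder channel. The upper bound comes from an explicit deterministic strategy, and the lower bound holds for all strategies. In particular, no strategy stays within an additive constant of the capacity bound. We also show that one strategy can meet this average-case bound and, at the same time, be asymptotically optimal in the worst case.
\end{abstract}

\section{Introduction}
In the coin weighing (CW) problem with a spring scale, each of $n$ coins has an unknown weight in $\{0,1,\dots,k\}$, and the total weight $d$ is known. A weighing returns the total weight of a chosen subset, and the choice may depend on earlier outcomes. One wants to learn every weight with few weighings, counted either for the least favorable configuration (worst-case setting) or for a uniformly random one (average-case setting).

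We study $d=k=2$, the first case that bisection does not settle. Karimi et al.~\cite{KKHS} proposed a strategy for it and derived exact recursions for its average cost, which they evaluated numerically as about $1.365\log_2 n-0.5$. Its worst-case cost is $2\log_2 n-1$. They also gave a lower bound on the average that is asymptotic to $2\log_3 n\approx1.26186\log_2 n$, and left open whether it can be achieved.

\subsection{Related Work and Applications}
Most work on two counterfeit coins concerns the worst case. Aigner~\cite{A86} treated the problem as a search for an edge of a graph, and the early strategies were improved in~\cite{Hao,GMSV}. Once the two coins lie in two known disjoint sets, a strategy is the same thing as a zero-error code for the two-user binary adder channel with feedback. Building on Dueck~\cite{Dueck} and Belokopytov~\cite{Bel}, Florin, Ho, and Jiang~\cite{FHJ} proved that the worst-case optimum is asymptotic to $(\log_2 n)/R_0$, where $R_0\approx0.78974$. This is also the best upper bound on the average that we have seen stated for the CW problem. Exact worst-case values for $n\le192$ appear in~\cite{Karp}. For applications to network monitoring, see~\cite{WZC}.

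The results closest to ours concern the same channel with vanishing error probability. Willems~\cite{W82,W84} showed that the Cover--Leung region~\cite{CL} is its feedback capacity region, with symmetric rate $R\approx0.79113$. Kramer~\cite{Kramer} achieved capacity with a sequential strategy based on Horstein's~\cite{Hor}. A guessed configuration can be verified in two weighings, so standard arguments turn these results into an optimal average of $(\log_2 n)/R+o(\log n)$. We therefore attribute the leading constant to those papers. To our knowledge, the order of the remainder was unknown, as was the question of whether it is bounded.

\subsection{Main Contributions}
We show that the remainder is positive and of exact order $\log\log n$. Every strategy needs $(\log_2 n)/R+\Omega(\log\log n)$ weighings on average (Theorem~\ref{thm:lower}), and an explicit deterministic strategy needs $(\log_2 n)/R+O(\log\log n)$ (Theorem~\ref{thm:ave}). A guarded version of the strategy keeps this average and never uses more than $(1+o(1))(\log_2 n)/R_0$ weighings (Theorem~\ref{thm:max}). Thus one strategy improves both guarantees of~\cite{KKHS} to their optimal leading terms. We do not determine the coefficient of $\log\log n$.

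\section{Setup and Notations}\label{sec:setup}
Let $n\ge2$ be any integer and $N=\{1,\dots,n\}$. A \emph{configuration} is a vector in $\{0,1,2\}^N$ with sum $2$. All $n(n+1)/2$ configurations are equally likely. A \emph{strategy} $\Psi$ is a finite decision tree of weighings that always identifies the configuration. Its average and maximum numbers of weighings are $T^\Psi_\ave(n)$ and $T^\Psi_{\max}(n)$. The letters $c$ and $C$ denote positive absolute constants that may change between occurrences, and the constants in $O(\cdot)$ are absolute too. All lemmas are proved in the appendix.

Let $h(x)=-x\ln x-(1-x)\ln(1-x)$. Let $Q_x$ be the law on $\{0,1,2\}$ with $Q_x(1)=2x(1-x)$ and $Q_x(0)=Q_x(2)$. As $x$ increases from $(3-\sqrt3)/6$ to $1/2$, the entropy of $Q_x$ falls from $\ln3$ to $\frac32\ln2$, while $2h(x)$ rises from $1.03\ldots<\ln3$ to $2\ln2$. Let $p\approx0.23766$ be the unique point of this interval where the two agree. Following~\cite{W84}, put
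\[
q=1-p,\qquad Q=Q_p,\qquad R=h(p)/\ln2 .
\]
Then $Q\approx(0.3188,0.3624,0.3188)$, so
\begin{equation}\label{eq:step}
1<-\ln Q(y)<2\qquad(y=0,1,2).
\end{equation}
We also use
\begin{gather*}
\theta=q-p,\qquad L=\ln(q/p)\approx1.166,\\
K=\ln\frac{Q(1)}{Q(0)}\approx0.128,\qquad \lambda=\frac{K\theta}{L+K\theta}\in(0,1).
\end{gather*}
For $x,y\in[0,1]$, define
\begin{align*}
\gamma(x,y)&=-\ln Q(0)-K(x+y-2xy),\\
\delta(x,y)&=2h(p)-\lambda\bigl(h(x)+h(y)\bigr)-(1-\lambda)\gamma(x,y),
\end{align*}
and let $\rho(x,y)$ be the Euclidean distance from $(x,y)$ to the set $\{(p,p),(q,q)\}$. These three functions are invariant under $(x,y)\mapsto(1-x,1-y)$. The choice of $p$ gives $\gamma(p,p)=2h(p)$.

\begin{lemma}\label{lem:delta}
We have $c\rho^2\le\delta\le C\rho^2$ on $[0,1]^2$.
\end{lemma}

In the \emph{two-set problem}, $A_0$ and $B_0$ are disjoint sets, and the coins of non-zero weight form a uniformly random pair $(U,V)\in A_0\times B_0$. Fix a strategy for it. Let $S_t$ be the $t$th set weighed, and let
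\[
X_t=\one\{U\in S_t\},\quad X'_t=\one\{V\in S_t\},\quad Y_t=X_t+X'_t .
\]
Let $\F_t$ be generated by the outcomes $Y_1,\dots,Y_t$, and let $\G_t\supseteq\F_t$ be generated by all $X_i,X'_i$ with $i\le t$. The pairs consistent with $Y_1,\dots,Y_t$ are the \emph{candidates}, and $M_t$ is their number.

As in~\cite{A86}, the candidates are partitioned into product sets, which we call \emph{blocks}. Initially $A_0\times B_0$ is the only block. Weighing $S$ cuts a block $A\times B$ into four products. The product $(A\cap S)\times(B\cap S)$ gives outcome $2$, the product $(A\setminus S)\times(B\setminus S)$ gives outcome $0$, and the other two give outcome $1$. The non-empty products that give the observed outcome are the new blocks. By induction, no coin occurs in two blocks, so different blocks can be cut independently.

The \emph{true block} $A_t\times B_t$ is the one containing $(U,V)$. Given $\F_t$, the pair $(U,V)$ is uniform on the candidates. Given $\G_t$, it is uniform on the true block. Put
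\[
x_t=\frac{|A_t\cap S_{t+1}|}{|A_t|},\quad y_t=\frac{|B_t\cap S_{t+1}|}{|B_t|},\quad \rho_t=\rho(x_t,y_t).
\]
Let $P_t$ be the law of $Y_{t+1}$ given $\F_t$, so that $M_{t+1}=M_tP_t(Y_{t+1})$. Let $D_t=\sum_yP_t(y)\ln(P_t(y)/Q(y))\ge0$. Finally, put
\[
\ell=\ln M_0,\qquad \mu_t=\ell+\sum_{i=1}^t\ln Q(Y_i).
\]
Thus $\mu_t$ is the value $\ln M_t$ would have if every $P_i$ were equal to $Q$. Writing $\Delta f_t=f_{t+1}-f_t$, we get from the definitions
\begin{equation}\label{eq:drifts}
\begin{aligned}
\E[\Delta\ln|A_t|\mid\G_t]&=-h(x_t),\\
\E[\Delta\ln|B_t|\mid\G_t]&=-h(y_t),\\
\E[\Delta\mu_t\mid\G_t]&=-\gamma(x_t,y_t),\\
\E[\Delta(\ln M_t-\mu_t)\mid\F_t]&=D_t .
\end{aligned}
\end{equation}

\begin{lemma}\label{lem:identity}
Let $\Phi_t=\lambda\ln(|A_t||B_t|)+(1-\lambda)\mu_t$. If $\tau$ is an $(\F_t)$-stopping time that does not exceed the number of weighings performed, then
\begin{align}
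2h(p)\,\E\tau&=\ell-\E\Phi_\tau+\E\sum_{t<\tau}\delta(x_t,y_t),\label{eq:id1}\\
\E\ln M_\tau&=\E\mu_\tau+\E\sum_{t<\tau}D_t.\label{eq:id2}
\end{align}
\end{lemma}

By these two lemmas, a strategy pays for cutting the true block in proportions other than $(p,p)$ or $(q,q)$. The next lemma shows that it cannot avoid doing so.

\begin{lemma}\label{lem:forced}
Let $|A_0|=|B_0|=n$, and let $\tau$ be the total number of weighings of any strategy for the two-set problem. Then
\[
\E\sum_{t<\tau}\rho_t^2\ge c\ln\ln n-C .
\]
\end{lemma}

\begin{theorem}\label{thm:lower}
Every strategy $\Psi$ satisfies
\[
T^\Psi_\ave(n)\ge\frac{\log_2 n}{R}+c\ln\ln n-C .
\]
\end{theorem}

\begin{proof}
Consider first a strategy for the two-set problem with $|A_0|=|B_0|=n$, and let $\tau$ be its number of weighings. Then $M_\tau=|A_\tau|=|B_\tau|=1$. By~\eqref{eq:id2}, $\E\Phi_\tau=(1-\lambda)\E\mu_\tau\le0$. Since $\ell=2\ln n$, identity~\eqref{eq:id1} and Lemmas~\ref{lem:delta} and~\ref{lem:forced} give
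\begin{equation}\label{eq:twolower}
\E\tau\ge\frac{\log_2 n}{R}+c\ln\ln n-C .
\end{equation}

Now let $A_0$ and $B_0$ be two copies of $N$. Whenever $\Psi$ asks for a set, weigh both copies of it. This reveals the multiset $\{U,V\}$, and one more weighing reveals $(U,V)$. Each multiset has probability at most $2/n^2$, which is $(n+1)/n$ times its probability as a uniform configuration. Hence $\E\tau\le\frac{n+1}{n}T^\Psi_\ave(n)+1$. The theorem follows from~\eqref{eq:twolower}, since $(\log n)/n$ is bounded.
\end{proof}

\section{Proposed Weighing Strategy}\label{sec:strategy}
The strategy runs three procedures in turn. Procedure $\Pi_0$ reduces the task to a two-set problem, $\Pi_1$ performs almost all of the weighings, and $\Pi_2$ resolves the remaining candidates.

\subsection{Procedure $\Pi_0$}
This is the opening bisection of~\cite{KKHS}. Start with $S=N$. If $|S|=1$, its coin has weight $2$ and we are done. Otherwise split $S$ into parts of sizes $\lfloor|S|/2\rfloor$ and $\lceil|S|/2\rceil$, and weigh one of them. If a part has weight $2$, repeat with that part. If both parts have weight $1$, call them $A_0$ and $B_0$ and go to $\Pi_1$. Their sizes differ by a factor of at most $2$.

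\subsection{Procedure $\Pi_1$}
We count time from the start of $\Pi_1$ and use the notation of the two-set problem. If $\ell<25$, go directly to $\Pi_2$. Otherwise, run until the time
\[
\tau=\min\{t:\mu_t<4\ln\ell\}.
\]
Put $b=2000$ and $\chi(z)=1/\max(z,b)$. At each time $t<\tau$, build $S_{t+1}$ in two steps.

\emph{Step 1 (marking).} For each block $A\times B$, compute its \emph{slack} $z$ and its \emph{skew} $v$:
\[
z=\mu_t-\ln(|A||B|)-\ln\ell,\qquad v=\ln(|A|/|B|).
\]
Call the block \emph{regular} if $|z|,|v|\le\mu_t/b$. For a regular block, put
\begin{equation}\label{eq:control}
\begin{aligned}
g_1&=2z/\mu_t-\chi(z),& g_2&=2v/\mu_t,\\
\alpha&=p-10(g_1-g_2),& \alpha'&=p-10(g_1+g_2).
\end{aligned}
\end{equation}
Here $|g_1|+|g_2|\le5/b$, so $\alpha$ and $\alpha'$ are within $1/40$ of $p$. For any other block, put $\alpha=\alpha'=p$. Let $A'$ consist of the first $\lfloor\alpha|A|\rfloor$ coins of $A$, and $B'$ of the first $\lfloor\alpha'|B|\rfloor$ coins of $B$.

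\emph{Step 2 (balancing).} Give each block the number
\[
m=|A\setminus A'|\,|B\setminus B'|-|A'|\,|B'| .
\]
Go through the blocks in a fixed order, keeping a running sum that starts at $0$. Add $m$ or $-m$, whichever leaves the sum smaller in absolute value, with ties going to $m$. In the first case put $A'\cup B'$ into $S_{t+1}$. In the second case put $(A\setminus A')\cup(B\setminus B')$ into $S_{t+1}$.

Then weigh $S_{t+1}$, and update the blocks and $\mu_t$. Since the blocks share no coins, each weighing is prepared with $O(n)$ arithmetic operations and evaluations of the logarithm.

The even mixture of the proportions $(p,p)$ and $(q,q)$ is the optimal input law of~\cite{CL,W84}. Balancing the posterior at every step is in the spirit of~\cite{Hor,Kramer,NJW}. The second-order bound comes from the correction~\eqref{eq:control}, which is modeled on the drifts of the Bessel bridge (for $z$) and the Brownian bridge (for $v$). The term $\chi(z)$ keeps the slack positive, so that blocks are small enough to be balanced. The other terms bring the slack and the skew back near zero as $\mu_t$ runs out.

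\subsection{Procedure $\Pi_2$}
If $M$ candidates remain, then $U$ lies in a known set of at most $M$ coins of $A_0$, and $V$ in a known set of at most $M$ coins of $B_0$. Find each by bisection. This takes at most $2\lceil\log_2M\rceil$ weighings.

\begin{example}
To see the effect of Step~2, take two blocks of sizes $23\times77$ and $77\times23$, with $\alpha=\alpha'=p$. Step~1 marks $5$ coins out of $23$ and $18$ out of $77$, so $m=972$ for both blocks. Step~2 selects the marked coins of the first block and the unmarked coins of the second. The outcomes $0,1,2$ then leave $1152$, $1238$, and $1152$ candidates. Weighing the marked coins of both blocks would leave $2124$, $1238$, and $180$.
\end{example}

\section{Analysis of the Proposed Strategy}
The lemmas of this section concern $\Pi_1$ with $\ell\ge25$ and $1/2\le|A_0|/|B_0|\le2$. For $t<\tau$ we have $\mu_t\ge4\ln\ell>12$. By~\eqref{eq:step}, $\mu_\tau>0$ and
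\begin{equation}\label{eq:clock}
\tau-t\le\mu_t\le\ell\quad(t\le\tau),\qquad\sum_{t<\tau}\frac1{\mu_t}\le1+\ln\ell .
\end{equation}

\subsection{Average-Case Setting}
Let $z_t$ and $v_t$ be the slack and the skew of the true block. Define the cost of a step and the total cost by
\[
\kappa_t=\rho_t^2+\one\{z_t\le0\},\qquad\Gamma=\sum_{t<\tau}\kappa_t .
\]
Let $\psi(z)=1-z/b$ for $z\le b$, and $\psi(z)=-\ln(z/b)$ for $z\ge b$, so that $\psi'=-\chi$. We control $\Gamma$ with the quantities
\[
W_t=\frac{z_t^2+v_t^2}{\mu_t}+\psi(z_t),\qquad
\eta_t=\frac{z_t^2+v_t^2}{\mu_t^2}+\chi(z_t)^2 .
\]

\begin{lemma}\label{lem:drift}
If $t<\tau$ and the true block is regular at time $t$, then $|\Delta W_t|\le C$, $\kappa_t\le C(\eta_t+1/\mu_t)$, and
\[
\E[\Delta W_t\mid\G_t]\le-\eta_t+C/\mu_t .
\]
\end{lemma}

\begin{lemma}\label{lem:cost}
We have $\E\Gamma=O(\ln\ell)$ and $\E\Gamma^2=O(\ell)$.
\end{lemma}

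The same cost also bounds the distance between the law of each outcome and $Q$.

\begin{lemma}\label{lem:balance}
Let $\nu_t=e^{\mu_t}/(\ell M_t)$. Then $\E\sum_{t<\tau}\nu_t\le1$, and for $t<\tau$,
\[
D_t\le C\bigl(\E[\kappa_t\mid\F_t]+\nu_t\bigr).
\]
\end{lemma}

\begin{theorem}\label{thm:ave}
As $n\to\infty$, the proposed strategy satisfies
\[
T_\ave(n)\le\frac{\log_2 n}{R}+O(\log\log n).
\]
\end{theorem}

\begin{proof}
When $\Pi_0$ reaches a set of $s\ge2$ coins, the configuration is uniform on that set. The next outcome is $1$ with probability
\[
\frac{2\lfloor s/2\rfloor\lceil s/2\rceil}{s(s+1)}\ge\frac13 .
\]
So $\Pi_0$ uses at most $3$ weighings on average.

Condition on outcomes of $\Pi_0$ that lead to $\Pi_1$. Then $(U,V)$ is uniform on $A_0\times B_0$, and $\ell\le2\ln n$. If $\ell<25$, only $O(1)$ weighings remain. Otherwise $\Phi_\tau\ge0$, so~\eqref{eq:id1} and Lemmas~\ref{lem:delta} and~\ref{lem:cost} give
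\[
\E\tau\le\frac{\ell+C\,\E\Gamma}{2h(p)}\le\frac{\ell}{2h(p)}+O(\ln\ell).
\]
Since $\{t<\tau\}\in\F_t$, identity~\eqref{eq:id2} and Lemmas~\ref{lem:cost} and~\ref{lem:balance} give
\[
\E\ln M_\tau\le4\ln\ell+C(\E\Gamma+1)=O(\ln\ell).
\]
Hence $\Pi_2$ uses $O(\ln\ell)$ weighings on average. Adding the three contributions proves the theorem.
\end{proof}

\subsection{Worst-Case Setting}
We use the following result~\cite[Corollary~4]{FHJ}. The minimum worst-case number of weighings needed to find two distinct coins of weight $1$ among $s$ coins is $(1+o(1))(\ln s)/h_0$ as $s\to\infty$, where
\[
h_0=R_0\ln2=h\Bigl(\frac12-\frac1{2\log_2(2+\sqrt3)}\Bigr)<h(p).
\]
We call a strategy that attains this minimum the \emph{fallback}.

Put $\varepsilon=(\ln\ell)^{-1/4}$. Call a block $A\times B$ at time $t$ \emph{typical} if each of $2\ln|A|$, $2\ln|B|$, $\mu_t$, and $\ln M_t$ is within $\varepsilon\ell$ of $\ell-2h(p)t$. The initial block is typical.

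\begin{lemma}\label{lem:typical}
With probability $1-O((\ln\ell)/\ell)$, the true block is typical at all times $t\le\tau$.
\end{lemma}

The \emph{guarded strategy} inserts a \emph{check} into $\Pi_1$ at each positive multiple of $\lceil\varepsilon\ell\rceil$ below $\tau$, and at $\tau$. A check weighs the union of the sets $A$ over all typical blocks $A\times B$. Its outcome is $1$ exactly when the true block is typical. In that case the check passes and the strategy continues, with $t$, $\mu_t$, $M_t$, and the list of blocks unchanged.

If a check fails, let $t'$ be the time of the last check that passed, or $t'=0$ if there is none. Find the true block of time $t'$ by bisecting the list of typical blocks of that time, weighing unions of their sets $A$. Then apply the fallback to $A_{t'}\cup B_{t'}$.

\begin{theorem}\label{thm:max}
As $n\to\infty$, the guarded strategy satisfies both
\begin{align*}
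T_\ave(n)&\le\frac{\log_2 n}{R}+O(\log\log n),\\
T_{\max}(n)&\le(1+o(1))\frac{\log_2 n}{R_0}.
\end{align*}
\end{theorem}

\begin{proof}
We first show that at most $\ell/(2h_0)+o(\ell)$ weighings follow $\Pi_0$. There are $O(1/\varepsilon)$ checks.

Suppose all checks pass. Typicality at time $\tau$ gives $2h(p)\tau\le(1+\varepsilon)\ell$ and $\ln M_\tau\le\mu_\tau+2\varepsilon\ell=o(\ell)$. So $\Pi_1$ and $\Pi_2$ together use at most $\ell/(2h(p))+o(\ell)$ weighings.

Suppose a check fails. At most $t'+o(\ell)$ weighings have been made since $\Pi_0$. Each typical block of time $t'$ contains at least $e^{-2\varepsilon\ell}M_{t'}$ pairs. So there are at most $e^{2\varepsilon\ell}$ such blocks, and the bisection takes $o(\ell)$ weighings. Also $\ln|A_{t'}\cup B_{t'}|\le\ell/2-h(p)t'+o(\ell)$. As $h(p)>h_0$, the total is at most
\[
t'+\frac{\ell/2-h(p)t'}{h_0}+o(\ell)\le\frac{\ell}{2h_0}+o(\ell).
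\]

If $\Pi_0$ uses $j$ weighings, then $j\le\lceil\log_2n\rceil$, and any sets $A_0,B_0$ it produces have size at most $2^{\lceil\log_2n\rceil-j}$. The whole strategy therefore uses at most
\[
j+(\lceil\log_2n\rceil-j)/R_0+o(\log n)
\]
weighings. Since $R_0<1$, the worst-case bound follows.

For the average, compare the guarded and unguarded runs on the same pair $(U,V)$. Apart from the checks, they agree until a check fails. By Lemma~\ref{lem:typical}, a failure has probability $O((\ln\ell)/\ell)$, and we have just seen that it costs $O(\ell)$ weighings. So the guard adds $O(1/\varepsilon+\ln\ell)=O(\ln\ell)$ weighings on average, and Theorem~\ref{thm:ave} completes the proof.
\end{proof}

\section{Optimal Weighing Strategy}
Let $T^\opt_\ave(n)$ and $T^\opt_{\max}(n)$ be the minima of $T^\Psi_\ave(n)$ and $T^\Psi_{\max}(n)$ over all strategies $\Psi$.

\begin{theorem}\label{thm:main}
There are constants $0<c<C$ such that, for all sufficiently large $n$,
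\[
c\ln\ln n\le T^\opt_\ave(n)-\frac{\log_2 n}{R}\le C\ln\ln n .
\]
The upper bound is met by a strategy whose worst-case cost is $(1+o(1))T^\opt_{\max}(n)$.
\end{theorem}

\begin{proof}
Combine Theorems~\ref{thm:lower} and~\ref{thm:max}. For the last claim, every strategy must in particular find two distinct coins of weight $1$, so $T^\opt_{\max}(n)\ge(1-o(1))(\log_2n)/R_0$ by~\cite{FHJ}.
\end{proof}

By~\eqref{eq:twolower} and the proof of Theorem~\ref{thm:ave}, the same two-sided estimate holds for the two-set problem with $|A_0|=|B_0|=n$. In coding terms, consider zero-error variable-length feedback codes for the binary adder channel with $n$ equiprobable messages per user. Their minimum expected length is $(\log_2n)/R+\Theta(\log\log n)$.

\section{Comparison Results}
The table lists bounds on the average, with $l=\log_2n$ and rounded coefficients.

\begin{center}\footnotesize
\begin{tabular}{ll}
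\hline
Optimal nested strategy~\cite{KKHS} & $2l-2+o(1)$\\
Strategy of~\cite{KKHS} (numerical) & $1.365\,l-0.5$\\
Worst-case optimum~\cite{Bel,FHJ} & $1.26624\,l+o(l)$\\
Implied by~\cite{CL,W82,W84,Kramer} & $1.26401\,l+o(l)$\\
Theorem~\ref{thm:main} (both directions) & $1.26401\,l+\Theta(\log l)$\\
Lower bound of~\cite{KKHS} & $1.26186\,l-O(1)$\\
\hline
\end{tabular}
\end{center}

In the limit, the proposed strategy uses about $7.4\%$ fewer weighings than the strategy of~\cite{KKHS}, and about $36.8\%$ fewer than the best nested strategy. The remaining gap of $0.17\%$ to the lower bound of~\cite{KKHS} cannot be closed. These comparisons are asymptotic. The constants in $\Pi_1$ were chosen for ease of proof, and we claim no improvement for small $n$. It remains open whether $(T^\opt_\ave(n)-(\log_2n)/R)/\ln\ln n$ converges.

\begin{thebibliography}{15}
\bibitem{KKHS} E.~Karimi, F.~Kazemi, A.~Heidarzadeh, and A.~Sprintson, ``A simple and efficient strategy for the coin weighing problem with a spring scale,'' arXiv:1805.02977, 2018.
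\bibitem{A86} M.~Aigner, ``Search problems on graphs,'' \emph{Discrete Appl. Math.}, vol.~14, pp.~215--230, 1986.
\bibitem{Hao} F.~H. Hao, ``The optimal procedures for quantitative group testing,'' \emph{Discrete Appl. Math.}, vol.~26, pp.~79--86, 1990.
\bibitem{GMSV} L.~Gargano, V.~Montuori, G.~Setaro, and U.~Vaccaro, ``An improved algorithm for quantitative group testing,'' \emph{Discrete Appl. Math.}, vol.~36, pp.~299--306, 1992.
\bibitem{Dueck} G.~Dueck, ``The zero error feedback capacity region of a certain class of multiple-access channels,'' \emph{Probl. Control Inform. Theory}, vol.~14, 1985.
\bibitem{Bel} A.~Ya. Belokopytov, ``On the zero error feedback capacity region of the binary adder channel,'' \emph{Probl. Control Inform. Theory}, vol.~18, 1989.
\bibitem{FHJ} S.~H. Florin, M.~H. Ho, and Z.~Jiang, ``On the binary adder channel with complete feedback, with an application to quantitative group testing,'' \emph{IEEE Trans. Inf. Theory}, vol.~68, pp.~2839--2856, 2022; arXiv:2101.09898.
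\bibitem{Karp} F.~Karpelevitch, ``Certified exact bounds for adaptive quantitative group testing with two defectives,'' arXiv:2609.38489, 2026.
\bibitem{WZC} C.~Wang, Q.~Zhao, and C.-N. Chuah, ``Optimal nested test plan for combinatorial quantitative group testing,'' \emph{IEEE Trans. Signal Process.}, vol.~66, 2018.
\bibitem{W82} F.~M.~J. Willems, ``The feedback capacity region of a class of discrete memoryless multiple access channels,'' \emph{IEEE Trans. Inf. Theory}, vol.~28, pp.~93--95, 1982.
\bibitem{W84} F.~M.~J. Willems, ``On multiple access channels with feedback,'' \emph{IEEE Trans. Inf. Theory}, vol.~30, pp.~842--845, 1984.
\bibitem{CL} T.~M. Cover and C.~S.~K. Leung, ``An achievable rate region for the multiple-access channel with feedback,'' \emph{IEEE Trans. Inf. Theory}, vol.~27, pp.~292--298, 1981.
\bibitem{Kramer} G.~Kramer, ``A sequential strategy for the two-user noiseless binary adder channel with feedback,'' in \emph{Proc. IEEE Int. Symp. Inf. Theory}, 1997, p.~131.
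\bibitem{Hor} M.~Horstein, ``Sequential transmission using noiseless feedback,'' \emph{IEEE Trans. Inf. Theory}, vol.~9, pp.~136--143, 1963.
\bibitem{NJW} M.~Naghshvar, T.~Javidi, and M.~Wigger, ``Extrinsic Jensen--Shannon divergence: Applications to variable-length coding,'' \emph{IEEE Trans. Inf. Theory}, vol.~61, 2015.
\end{thebibliography}

\appendix[Proofs of Lemmas]

\begin{proof}[Proof of Lemma~\ref{lem:delta}]
Put $s=1-2x$ and $s'=1-2y$. Then $x+y-2xy=(1-ss')/2$ and $h(x)=\ln2-f(s^2)$, where
\[
f(u)=\sum_{j\ge1}\frac{u^j}{2j(2j-1)} .
\]
On $[0,1)$ we have $f'\ge1/2$ and $f''\ge1/6$. Hence, for $u\in[0,1]$,
\[
F(u):=f(u)-f(\theta^2)-f'(\theta^2)(u-\theta^2)\ge\frac{(u-\theta^2)^2}{12}.
\]
Since $L=h'(p)=4\theta f'(\theta^2)$, we have $(1-\lambda)K=\lambda L/\theta=4\lambda f'(\theta^2)$. Using $\gamma(p,p)=2h(p)$, we obtain
\begin{align*}
\delta/\lambda&=f(s^2)+f(s'^2)-2f(\theta^2)+2f'(\theta^2)(\theta^2-ss')\\
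&=F(s^2)+F(s'^2)+f'(\theta^2)(s-s')^2 .
\end{align*}
Let $a=(s+s')/2$ and $r=(s-s')/2$. By symmetry we may assume $a\ge0$, and then $\rho^2=((a-\theta)^2+r^2)/2$. By convexity of the square,
\begin{align*}
\delta/\lambda&\ge\tfrac16(a^2+r^2-\theta^2)^2+2r^2\\
&\ge\tfrac16(a^2-\theta^2)^2+(2-\tfrac13\theta^2)r^2\ \ge\ \tfrac13\theta^2\rho^2 .
\end{align*}
This is the lower bound. The function $\delta$ is bounded, and it is smooth near $(p,p)$ and $(q,q)$, where it attains its minimum $0$. Taylor's theorem gives the upper bound.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:identity}]
We have $\Phi_0=\mu_0=\ln M_0=\ell$. The first three lines of~\eqref{eq:drifts} give $\E[\Delta\Phi_t\mid\G_t]=\delta(x_t,y_t)-2h(p)$. The time $\tau$ is bounded, and $\{t<\tau\}\in\F_t\subseteq\G_t$. Multiplying by $\one\{t<\tau\}$, summing over $t$, and taking expectations gives~\eqref{eq:id1}. The last line of~\eqref{eq:drifts} gives~\eqref{eq:id2} in the same way.
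\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:forced}]
We encode $(U,V)$ by two binary words of equal length. If the cuts are close to the ideal proportions, both words usually have Bernoulli$(p)$ probability close to $1/n$. We then show that there are too few such pairs of words.

For $t<\tau$, put $(\xi_{t+1},\xi'_{t+1})=(X_{t+1},X'_{t+1})$ if $(x_t,y_t)$ is at least as close to $(p,p)$ as to $(q,q)$. Otherwise put $(\xi_{t+1},\xi'_{t+1})=(1-X_{t+1},1-X'_{t+1})$. Given $\G_t$, these two bits have means $\hat x_t$ and $\hat y_t$ with
\[
(\hat x_t-p)^2+(\hat y_t-p)^2=\rho_t^2 .
\]
Which case applies is determined by $\G_t$. So the words $\xi=\xi_1\cdots\xi_\tau$ and $\xi'=\xi'_1\cdots\xi'_\tau$ determine all $X_t,X'_t$ by induction, and hence determine $(U,V)$.

For a binary word $\omega$ with $i$ ones and $j$ zeros, let $\beta(\omega)=p^iq^j$. Put $\Lambda=n\beta(\xi)$ and $\Lambda'=n\beta(\xi')$. Since $|A_\tau|=1$,
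\[
\Lambda=\prod_{t<\tau}\frac{\beta(\xi_{t+1})}{|A_{t+1}|/|A_t|}.
\]
Each denominator is the probability, given $\G_t$, of the value taken by $\xi_{t+1}$. So each factor has conditional mean at most $1$, and $\E\Lambda\le1$. The negative logarithm of the factor has conditional mean equal to the divergence of Bernoulli$(\hat x_t)$ from Bernoulli$(p)$, which is at most $(\hat x_t-p)^2/(pq)$. The same statements hold for $\Lambda'$, with $\hat y_t$.

Let $J=(pq)^{-1}\E\sum_{t<\tau}\rho_t^2$ and $r=2J+4$. The inequality $|\ln u|\le u-\ln u$ gives
\[
\E\bigl[|\ln\Lambda|+|\ln\Lambda'|\bigr]\le J+2 .
\]
By Markov's inequality, the event $\mathcal E=\{|\ln\Lambda|+|\ln\Lambda'|\le r\}$ has probability at least $1/2$.

Let $\pi_t$ be the sum of $\beta(\omega)$ over the words $\omega$ of length $t$ with $|\ln(n\beta(\omega))|\le r$. Each pair $(U,V)$ has probability $n^{-2}$, and the encoding is injective. Hence
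\begin{equation}\label{eq:count}
\tfrac12e^{-r}\le\E[\Lambda\Lambda'\one_{\mathcal E}]=\sum_{(U,V)\in\mathcal E}\beta(\xi)\beta(\xi')\le\sum_{t\ge0}\pi_t^2 .
\end{equation}

The sum $\sum_t\pi_t$ is the expected number of prefixes $\omega$ of an infinite i.i.d.\ Bernoulli$(p)$ sequence with $|\ln(n\beta(\omega))|\le r$. Each new bit lowers $\ln\beta$ by at least $\ln(1/q)$. So $\sum_t\pi_t\le1+2r/\ln(1/q)=O(r)$.

Suppose $r\le\frac12\ln n$. If $\pi_t>0$, then $p^t\le e^r/n\le n^{-1/2}$, so $t\ge c\ln n$. The number of ones in a word counted by $\pi_t$ takes at most $1+2r/L$ values, and each value has binomial probability $O(t^{-1/2})$. Thus $\max_t\pi_t=O(r/\sqrt{\ln n})$, and~\eqref{eq:count} yields
\[
e^{2r}\ge r^2e^r\ge c\sqrt{\ln n}.
\]
So $r\ge\frac14\ln\ln n-C$. This bound also holds when $r>\frac12\ln n$. As $r=2J+4$, the lemma follows.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:drift}]
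We drop the index $t$, and let $g=(g_1,g_2)$, $\alpha$, and $\alpha'$ be the quantities~\eqref{eq:control} of the true block. Since $z\chi(z)\le1$,
\begin{equation}\label{eq:g}
\eta-4/\mu\le\|g\|^2\le8\eta .
\end{equation}
Also $(\alpha-p)^2+(\alpha'-p)^2=200\|g\|^2$.

The numbers $\ln|A|$ and $\ln|B|$ equal $(\mu-z-\ln\ell\pm v)/2$. By regularity and $\ln\ell\le\mu/4$, both are at least $\mu/3$. As $\mu>12$, this gives $|A|,|B|\ge\max(\mu,50)$. So the marked fractions $|A'|/|A|$ and $|B'|/|B|$ are within $1/\mu$ of $\alpha$ and $\alpha'$, and lie in $[1/6,1/3]$. The pair $(x,y)$ consists of these two fractions or of their two complements.

It follows that $\rho^2\le C(\eta+1/\mu)$. If $z\le0$, then $\eta\ge b^{-2}$. This proves the bound on $\kappa$. It also follows that $\ln|A|$ and $\ln|B|$ each drop by at most $\ln6$. With~\eqref{eq:step}, this gives $|\Delta z|,|\Delta v|\le3$.

Next we expand $\Delta W$. Let a superscript $+$ denote values at time $t+1$, and put $I=z^2+v^2$. Then
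\[
\frac{I^+}{\mu^+}-\frac I\mu=\frac{I^+-I}{\mu}+I^+\,\frac{\mu-\mu^+}{\mu\mu^+}.
\]
The first term exceeds $(2z\Delta z+2v\Delta v)/\mu$ by an amount in $[0,18/\mu]$. The second lies in $[0,(8I+144)/\mu^2]$, because $I^+\le2I+36$ and $\mu^+\ge\mu-2\ge\mu/2$. The function $\psi'$ is Lipschitz, with $0\le\psi''\le\chi^2$ away from $b$, and $\chi\le2\chi(z)$ on $[z-3,z+3]$. So $\psi(z^+)-\psi(z)$ exceeds $-\chi(z)\Delta z$ by an amount in $[0,18\chi(z)^2]$. Altogether,
\begin{equation}\label{eq:taylor}
0\le\Delta W-g_1\Delta z-g_2\Delta v\le18\eta+C/\mu .
\end{equation}
Since $g$ and $\eta$ are bounded for a regular block, $|\Delta W|\le C$.

By~\eqref{eq:drifts}, the conditional means of $\Delta z$ and $\Delta v$ are
\begin{align*}
F_1(x,y)&=h(x)+h(y)-\gamma(x,y),\\
F_2(x,y)&=h(y)-h(x).
\end{align*}
Both are invariant under $(x,y)\mapsto(1-x,1-y)$, so the choice made in Step~2 does not affect them. Both vanish at $(p,p)$, where their gradients are $(L+K\theta)(1,1)$ and $L(-1,1)$. On $[1/6,1/3]^2$ their Hessians have norm at most $36/5+2K<8$. Taylor's theorem gives
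\begin{align*}
|F_1(\alpha,\alpha')+20(L+K\theta)g_1|&\le800\|g\|^2,\\
|F_2(\alpha,\alpha')+20Lg_2|&\le800\|g\|^2 .
\end{align*}
Replacing $(\alpha,\alpha')$ by the marked fractions changes $F_1$ and $F_2$ by $O(1/\mu)$. Since $20L>23$ and $|g_1|+|g_2|\le1/400$,
\[
\E[g_1\Delta z+g_2\Delta v\mid\G_t]\le-21\|g\|^2+C/\mu .
\]
With~\eqref{eq:g} and~\eqref{eq:taylor}, this gives $\E[\Delta W\mid\G_t]\le-3\eta+C/\mu$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:cost}]
Let $\sigma$ be the first time $t<\tau$ at which the true block is not regular, and let $\sigma=\tau$ if there is none. This is a $(\G_t)$-stopping time, and $\sigma\le\ell$. Put
\[
Z=\sum_{t<\sigma}\bigl(\Delta W_t-\E[\Delta W_t\mid\G_t]\bigr).
\]
The summands are bounded martingale differences, so $\E Z=0$ and $\E Z^2=O(\ell)$. Since $z_0=-\ln\ell$ and $|v_0|\le\ln2$, we have $W_0=O(\ln\ell)$. Lemma~\ref{lem:drift} and~\eqref{eq:clock} now give, for every pair $(U,V)$,
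\begin{equation}\label{eq:path}
W_\sigma+\sum_{t<\sigma}\eta_t\le Z+C\ln\ell .
\end{equation}
As $z_\sigma\le\ell$, we have $\psi(z_\sigma)\ge-\ln\ell$. If $\sigma<\tau$, then irregularity and~\eqref{eq:clock} give
\[
(z_\sigma^2+v_\sigma^2)/\mu_\sigma\ge\mu_\sigma/b^2\ge(\tau-\sigma)/b^2 .
\]
So in all cases $W_\sigma\ge(\tau-\sigma)/b^2-\ln\ell$, and~\eqref{eq:path} becomes
\[
\frac{\tau-\sigma}{b^2}+\sum_{t<\sigma}\eta_t\le Z+C\ln\ell .
\]
For $t<\sigma$ we bound $\kappa_t$ by Lemma~\ref{lem:drift}, and for $\sigma\le t<\tau$ we use $\kappa_t\le3$. With~\eqref{eq:clock}, this gives $0\le\Gamma\le C_1Z+C_2\ln\ell$ for absolute constants $C_1,C_2>0$. Both claims follow.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:balance}]
A possible sequence of $t$ outcomes has probability $M_t/M_0$, while $e^{\mu_t}/M_0$ is its probability under the product law $Q^t$. Summing over the sequences with $t<\tau$ gives $\E[\one\{t<\tau\}e^{\mu_t}/M_t]\le1$. Since $\tau\le\ell$, the first claim follows.

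Put $a=P_t(0)-P_t(2)$ and $a'=P_t(1)-Q(1)$. Since $Q(0)=Q(2)$,
\[
D_t\le\sum_y\frac{(P_t(y)-Q(y))^2}{Q(y)}\le C(a^2+a'^2).
\]
The function $x+y-2xy$ is Lipschitz on $[0,1]^2$, and equals $Q(1)$ at $(p,p)$ and $(q,q)$. As $P_t(1)=\E[x_t+y_t-2x_ty_t\mid\F_t]$, Jensen's inequality gives $a'^2\le C\,\E[\rho_t^2\mid\F_t]$.

The final running sum in Step~2 equals $M_ta$. For any real $s$, we have $\min_\pm(s\pm m)^2\le s^2+m^2$. Also $|m|\le|A||B|$ for each block. Hence
\[
a^2\le\sum_{\text{blocks}}\Bigl(\frac{|A||B|}{M_t}\Bigr)^2=\E\Bigl[\frac{|A_t||B_t|}{M_t}\Bigm|\F_t\Bigr].
\]
The ratio $|A_t||B_t|/M_t$ is at most $1$, and it equals $e^{-z_t}\nu_t$. It is therefore at most $\one\{z_t\le0\}+\nu_t$. This proves the second claim.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:typical}]
Stop all processes at $\tau$. Write each of $2\ln|A_t|$, $2\ln|B_t|$, and $\mu_t$ as its initial value, plus the sum of its conditional mean increments, plus a $(\G_t)$-martingale. Do the same for $\ln M_t-\mu_t$ with $(\F_t)$.

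The function $u\ln^2u$ is bounded on $(0,1]$, so all these increments have bounded conditional second moments. By Doob's maximal inequality, the four martingales stay within $\varepsilon\ell/8$ of zero, except with probability $O(1/(\varepsilon^2\ell))$.

The functions $h$ and $\gamma$ are bounded, and smooth in the interior of their domains. By~\eqref{eq:drifts}, the first three processes thus have conditional mean increments $-2h(p)+O(\rho_t)$. By the Cauchy--Schwarz inequality, the error terms add up to at most $C\sqrt{\ell\Gamma}$. This exceeds $\varepsilon\ell/8$ only if $\Gamma>c\varepsilon^2\ell$. By the second-moment bound in Lemma~\ref{lem:cost}, that event has probability $O(1/(\varepsilon^4\ell))$.

For the fourth process, let $\bar\kappa_t=\E[\kappa_t\mid\F_t]$ for $t<\tau$, and let $\bar\Gamma=\sum_{t<\tau}\bar\kappa_t$. Then
\[
\E\bar\Gamma^2\le2\,\E\sum_{t<\tau}\bar\kappa_t\sum_{s\le t}\bar\kappa_s
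=2\,\E\sum_{t<\tau}\kappa_t\sum_{s\le t}\bar\kappa_s\le2\,\E[\Gamma\bar\Gamma].
\]
By the Cauchy--Schwarz inequality, $\E\bar\Gamma^2\le4\E\Gamma^2=O(\ell)$. Lemma~\ref{lem:balance} gives $\sum_{t<\tau}D_t\le C(\bar\Gamma+\sum_{t<\tau}\nu_t)$. Applying Markov's inequality to $\bar\Gamma^2$ and to $\sum_{t<\tau}\nu_t$, we see that $\sum_{t<\tau}D_t\le\varepsilon\ell/8$, except with probability $O(1/(\varepsilon^2\ell))$.

The exceptional events have total probability $O(1/(\varepsilon^4\ell))=O((\ln\ell)/\ell)$. The first three processes start within $\ln2$ of $\ell$, and the fourth starts at $0$. So outside these events, each of $2\ln|A_t|$, $2\ln|B_t|$, $\mu_t$, and $\ln M_t$ is within $\ln2+\varepsilon\ell/2\le\varepsilon\ell$ of $\ell-2h(p)t$ for all $t\le\tau$.
\end{proof}

\end{document}
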